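# Sharp Generalization Analysis for Ranking Without Noise Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Known fast rates for ranking with a piecewise linear loss need a noise condition or a vanishing training error. Otherwise the best bound for a $d$-dimensional class of bounded scores has order $\sqrt{d/n}$, as in classification. We show that ranking is easier. For the pairwise hinge loss with real labels and no ties, the minimax excess risk has order $n^{-1/2}+(d/n)^{2/3}$, with no condition on the noise. The sample complexity is thus $\Theta(d/\varepsilon^{3/2}+1/\varepsilon^2)$ instead of $\Theta(d/\varepsilon^2)$. The same holds for Wilcoxon rank regression. We first prove that the pairwise risk is always strongly convex up to a change in the one-dimensional law of the residual. We then derive generalization bounds for regularized kernel ranking from the eigenvalues of the integral operator. Finally, we give matching lower bounds and determine the sample complexity of every normalized convex symmetric class up to logarithms.

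## Introduction

A ranking algorithm receives $n$ labelled items and returns a scoring function, which is judged by how it orders new pairs. When the labels are real numbers, a standard method minimizes a pairwise hinge loss, whose margin is the label difference, plus a penalty in a reproducing kernel Hilbert space (RKHS) (Agarwal and Niyogi 2009).

How many items does such a method need? Liu et al. (2017) sought an answer that uses only the Lipschitz continuity of the loss and the eigenvalues of the kernel's integral operator. Their rates are fast only when the training error tends to zero. Other fast rates for piecewise linear losses assume a Bernstein condition, which bounds the variance of the excess loss by a power of its mean. Under arbitrary noise, the known bound for a $d$-dimensional class of bounded scores is $\sqrt{d/n}$. In classification no algorithm does better (Devroye, Györfi, and Lugosi 1996).

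In this paper, we show that the minimax rate for this ranking loss is

$$\frac1{\sqrt n}+\Big(\frac dn\Big)^{2/3}+\tau^{1/4}\sqrt{\frac dn},\tag{1}$$

where $\tau$ is the probability that two labels are tied. Binary labels give the familiar rate. With continuous labels the last term vanishes, and fitting up to $n^{1/4}$ parameters costs no more than fitting one.

The reason is that both items of a pair come from the same distribution, and the loss has a kink where their residuals coincide. Suppose two scoring functions are far apart but their residuals have nearly the same law. Then they order many pairs of residuals differently, and each such pair crosses the kink. So the risk is curved in all directions except those that change the law of the residual. Laws on an interval form a small set, whatever $d$ is.

The main contributions are:

1) A curvature inequality for the pairwise risk that holds for every distribution (Lemma 1).
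2) Generalization and oracle bounds without noise conditions, for convex and nonconvex classes (Theorems 1 and 2).
3) Eigenvalue bounds and matching lower bounds for finite rank, algebraic decay and factorial decay, with no logarithmic gaps (Theorems 3–5).
4) A formula, up to logarithms, for the sample complexity of every normalized convex symmetric class, and exact rates for Sobolev kernels (Theorems 6 and 7).

### Related Work

**Generalization Bounds of Ranking Algorithms.** Agarwal and Niyogi (2009) analyzed regularized ranking through stability, and Lei, Ledent, and Kloft (2020) sharpened that approach. Clémençon, Lugosi, and Vayatis (2008) showed that averaging over pairs weakens the noise condition needed for fast rates. Theirs is the closest result in spirit, but it still restricts the distribution. Rejchel (2012), Lei and Shi (2023) and Zhou et al. (2023) obtain fast rates under variance or strict convexity conditions. Minimizing the pairwise absolute loss is Wilcoxon rank regression (Jaeckel 1972). It is usually studied under additive errors that have a density and are independent of the input (Wang et al. 2020).

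**Local Rademacher Complexity.** Our localization follows Bartlett, Bousquet, and Mendelson (2005). Measuring curvature by the gain at a midpoint follows Bartlett, Jordan, and McAuliffe (2006). Liu et al. (2017) applied localization to kernel ranking by passing from small loss to small norm. Lipschitz continuity does not supply that implication. Our Lemma 1 provides a substitute, and we rely on none of their theorems.

The next section fixes notation. The two after it prove the basic bound and the tight rates.

## Notations and Preliminaries

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be drawn independently from a distribution $P$ on $\mathcal X\times[-1,1]$. Let $\mathcal F$ be a class of functions from $\mathcal X$ to $[-1,1]$. Other bounds reduce to these by scaling. The residual of $f$ is $e_f(z)=y-f(x)$. With $u=e_f(z)-e_f(z')$, we study two losses.

- **Hinge loss** (Agarwal and Niyogi 2009):
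$$\ell(f,z,z')=\big(|y-y'|-\operatorname{sgn}(y-y')(f(x)-f(x'))\big)_+=(\operatorname{sgn}(y-y')\,u)_+ .$$
It dominates the misranking loss weighted by $|y-y'|$. For this loss, put $\tau=\Pr(y=y')$.
- **Absolute loss** (Jaeckel 1972; Cortes, Mohri, and Rastogi 2007): $\ell(f,z,z')=|u|$. For this loss, put $\tau=0$ whatever $P$ is.

Both losses lie in $[0,4]$ and are convex and 1-Lipschitz in $u$. The risk and the empirical risk are

$$L(f)=\mathbb E\,\ell(f,z,z'),\qquad \hat L_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\ell(f,z_i,z_j).$$

Let $K$ be a bounded kernel with separable RKHS $\mathcal H$. For $\mathcal F\subset\mathcal H$ and $\lambda\ge0$, the regularized ranking algorithm returns

$$f_S\in\arg\min_{f\in\mathcal F}\ \hat L_n(f)+\lambda\|f\|_K^2 .$$

When $\lambda=0$, no kernel is needed. We assume that suprema are measurable and that minimizers exist; $1/n$-approximate minimizers serve equally well.

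We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms under the marginal $P_{\mathcal X}$. The constants $c,C>0$ are absolute unless stated otherwise, and may change from line to line. For independent uniform signs $\sigma_i$, let

$$R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(x_i).$$

We use symmetrization, contraction, Massart's finite class lemma and McDiarmid's inequality (Boucheron, Lugosi, and Massart 2013), together with two further facts.

**(F1)** If $\mathcal G$ has $N$ elements, each with $|g|\le2$ and $\|g\|_2^2\le v$, then $R_n(\mathcal G)\le C(\sqrt{v\log N/n}+\log N/n)$. This is Bernstein's maximal inequality.

**(F2)** The nondecreasing functions from $(0,1)$ to $[-2,2]$ are covered by $e^{C/t}$ balls of radius $t$ in $L_2(0,1)$ (van der Vaart and Wellner 1996, Theorem 2.7.5).

## A Basic Generalization Bound

In this section we prove the curvature inequality and turn it into a generalization bound.

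**Definition 1.** *Let $Q_f$ be the quantile function of $e_f(z)$. The midpoint gain of $f,g$ and the Wasserstein distance between their residual laws are*

$$J(f,g)=\frac{L(f)+L(g)}2-L\Big(\frac{f+g}2\Big),\qquad W(f,g)=\|Q_f-Q_g\|_{L_2(0,1)}.$$

**Lemma 1.** *For every $P$ and all $f,g:\mathcal X\to[-1,1]$,*

$$\|f-g\|_1\le W(f,g)+4\sqrt{J(f,g)+\tau},$$
$$\|f-g\|_2^2\le W(f,g)^2+16\sqrt{J(f,g)+\tau}.$$

*Proof.* Let $(a,b)=(e_f(z),e_g(z))\in[-2,2]^2$, and let $(a',b')$ be an independent copy. Put $u=a-a'$, $v=b-b'$ and

$$\Gamma=\mathbb E\min\{u_+,(-v)_+\}.$$

The absolute loss is $|u|/2$ plus a convex function of $u$. So is the hinge loss when $y\ne y'$. On these pairs the midpoint gain of the loss is at least

$$\tfrac14(|u|+|v|-|u+v|)=\tfrac12\min(|u|,|v|)\,\mathbf 1\{uv<0\}.$$

This quantity has mean $\Gamma$, by exchanging $z$ and $z'$. It is at most 1, because $|u-v|\le4$. On the remaining pairs the gain is zero. Hence $\Gamma\le J(f,g)+\tau$.

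For $t,t'\in[-2,2]$, let $p(t,t')=\Pr(a>t,\,b\le t')$ and $q(t,t')=\Pr(a\le t,\,b>t')$. Since the two items are independent,

$$(pq)(t,t')=\Pr(a'\le t<a,\ b\le t'<b').$$

The intervals $[a',a)$ and $[b,b')$ have lengths $u_+$ and $(-v)_+$. Fubini's theorem therefore gives

$$\int (pq)(t,t)\,dt\le\Gamma,\qquad \iint pq=\mathbb E\,u_+(-v)_+\le4\Gamma.\tag{2}$$

Let $(a^*,b^*)$ be the values of $(Q_f,Q_g)$ at one uniform point of $(0,1)$. This pair has the same marginals as $(a,b)$, and

$$\Pr(a^*>t,\,b^*>t')=\min\{\Pr(a>t),\Pr(b>t')\}=\Pr(a>t,\,b>t')+\min(p,q)(t,t').$$

Now use $|a-b|=\int|\mathbf 1_{a>t}-\mathbf 1_{b>t}|\,dt$ and, as in Hoeffding's covariance identity, $(a+2)(b+2)=\iint\mathbf 1_{a>t}\mathbf 1_{b>t'}$. We obtain

$$\mathbb E|a-b|-\mathbb E|a^*-b^*|=2\int\min(p,q)(t,t)\,dt,$$
$$\mathbb E(a-b)^2-\mathbb E(a^*-b^*)^2=2\iint\min(p,q).$$

By $\min(p,q)\le\sqrt{pq}$, Cauchy–Schwarz and (2), the right sides are at most $4\sqrt\Gamma$ and $16\sqrt\Gamma$. Finally, $(\mathbb E|a^*-b^*|)^2\le\mathbb E(a^*-b^*)^2=W(f,g)^2$. □

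The next lemma shows that the term $W$ costs only $C/\sqrt n$, for every class.

**Lemma 2.** *Let $s\ge n^{-1/2}$, and let $\mathcal G\subset\mathcal F$ satisfy $J(f,g)+\tau\le s^2$ for all $f,g\in\mathcal G$. Then*

$$R_n(\mathcal G)\le R_n\big(\{f-g: f,g\in\mathcal G,\ \|f-g\|_1\le5s\}\big)+C/\sqrt n .$$

*Proof.* If $s\ge1$, the constraint is void and the claim is immediate. Otherwise choose $k_0$ with $2^{-k_0}\le s<2^{1-k_0}$. By (F2), $\mathcal G$ contains a $2^{-k}$-net for $W$ with at most $\exp(C2^k)$ elements. Let $f_k$ be a nearest point to $f$ in this net, and write

$$f=f_0+\sum_{k=1}^{k_0}(f_k-f_{k-1})+(f-f_{k_0}).$$

Lemma 1 gives $\|f-f_{k_0}\|_1\le5s$ and $\|f_k-f_{k-1}\|_2^2\le9\cdot4^{-k}+16s$. By (F1), the terms other than $f-f_{k_0}$ contribute at most

$$C\sum_{k=0}^{k_0}\Big(\frac{2^{-k/2}+\sqrt{s2^k}}{\sqrt n}+\frac{2^k}n\Big)\le\frac C{\sqrt n},$$

because $2^{k_0}<2/s\le2\sqrt n$. □

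**Definition 2.** *For $\rho>0$, the local complexity of $\mathcal F$ is $\Psi(\rho)=R_n(\mathcal D_\rho)$, where*

$$\mathcal D_\rho=\big\{f-g:\ f,g\in\mathcal F,\ \|f-g\|_1\le10\sqrt{\rho+\tau},\ \lambda\|f-g\|_K^2\le4\rho\big\}.$$

*The last constraint is dropped when $\lambda=0$. The fixed point is*

$$r^*=\inf\{r>0:\ \Psi(\rho)\le\rho/500\text{ for all }\rho\ge r\}.$$

Fix $\delta\in(0,1)$. Put $\varepsilon_n=C_0\big(r^*+\sqrt{\log(2/\delta)/n}\big)$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 3.** *Let $D:\mathcal F\to[0,\infty)$ be nonrandom. Suppose that $J(f,g)$ and $\lambda\|f-g\|_K^2$ are each at most $2(D(f)+D(g))$ for all $f,g\in\mathcal F$. Then, with probability at least $1-\delta$, for all $f,g\in\mathcal F$,*

$$\Big|(L-\hat L_n)\Big(\frac{f+g}2\Big)\Big|\le\frac{\max\{D(f),D(g)\}}{10}+\varepsilon_n .$$

*Proof.* Following Hoeffding, write $\hat L_n$ as an average over permutations of means of $n'=\lfloor n/2\rfloor$ independent pairs (see Clémençon, Lugosi, and Vayatis 2008). Jensen's inequality, symmetrization and contraction give, for either sign and any class $\mathcal G$,

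$$\mathbb E\sup_{\mathcal G}\pm(L-\hat L_n)\le4R_{n'}(\mathcal G)\le12R_n(\mathcal G).\tag{3}$$

The last step uses $n'R_{n'}\le nR_n$, which also follows from Jensen's inequality.

For $j\ge0$, let $\rho_j=2^j\varepsilon_n$ and $\mathcal F_j=\{D\le\rho_j\}$, ignoring empty sets. Lemma 2 with $s=2\sqrt{\rho_j+\tau}$ gives

$$R_n(\mathcal F_j)\le\Psi(\rho_j)+C/\sqrt n\le\rho_j/500+C/\sqrt n .$$

The class $\mathcal M_j$ of midpoints of $\mathcal F_j$ has the same Rademacher complexity as $\mathcal F_j$.

Replacing one item changes $\hat L_n$ by at most $8/n$. Apply (3) and McDiarmid's inequality with failure probability $\delta2^{-j-2}$ for each $j$ and each sign. With probability at least $1-\delta$, for all $j$,

$$\sup_{\mathcal M_j}|L-\hat L_n|\le\frac{12\rho_j}{500}+C\sqrt{\frac{(j+2)\log(2/\delta)}n}\le\frac{\rho_j}{20}.$$

Given $f,g$, take the least $j$ with $f,g\in\mathcal F_j$. Then $\rho_j\le\varepsilon_n+2\max\{D(f),D(g)\}$, which proves the claim. □

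**Theorem 1.** *Let $\mathcal F$ be convex. For every $P$, with probability at least $1-\delta$,*

$$|L(f_S)-\hat L_n(f_S)|\le2\varepsilon_n,$$
$$L(f_S)+\lambda\|f_S\|_K^2\le\inf_{f\in\mathcal F}\big(L(f)+\lambda\|f\|_K^2\big)+3\varepsilon_n .$$

*Proof.* Let $D(f)$ be $L(f)+\lambda\|f\|_K^2$ minus its infimum over $\mathcal F$. The parallelogram law and $D(\frac{f+g}2)\ge0$ give

$$J(f,g)+\tfrac\lambda4\|f-g\|_K^2\le\tfrac12(D(f)+D(g)).$$

So Lemma 3 applies. On its event, the definition of $f_S$ yields

$$D(f_S)\le D(f)+\tfrac1{10}(D(f_S)+D(f))+2\varepsilon_n\quad\text{for all }f\in\mathcal F.$$

Letting $D(f)\to0$ gives $D(f_S)\le3\varepsilon_n$. Lemma 3 at $f=g=f_S$ then gives the first claim. □

Convexity can be dropped if the learner may average two functions. The rule below is a two-point form of Q-aggregation (Lecué and Rigollet 2014), in the spirit of Audibert (2007).

**Theorem 2.** *Let $\mathcal F$ be arbitrary and $\lambda=0$. Let $(\hat f,\hat g)$ minimize*

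$$\hat G(f,g)=\tfrac14\hat L_n(f)+\tfrac14\hat L_n(g)+\tfrac12\hat L_n\big(\tfrac{f+g}2\big)$$

*over $\mathcal F\times\mathcal F$. With probability at least $1-\delta$, $L\big(\frac{\hat f+\hat g}2\big)\le\inf_{\mathcal F}L+4\varepsilon_n$.*

*Proof.* Put

$$L^*=\inf_{\mathcal F}L,\qquad A(f,g)=\tfrac12(L(f)+L(g))-L^*,\qquad \gamma=\sup_{f,g\in\mathcal F}(J/4-A).$$

Then $A\ge0$ and $0\le\gamma<\infty$. The function $D=L-L^*+\gamma$ satisfies $J\le4(A+\gamma)=2(D(f)+D(g))$.

The population version of $\hat G$ is $G=L^*+A-J/2$. On the event of Lemma 3,

$$|G-\hat G|\le(A+\gamma)/5+\varepsilon_n .$$

Along pairs with $J/4-A\to\gamma$, we have $G=L^*-A-2\gamma+o(1)$. Hence $\min\hat G\le L^*-\gamma+\varepsilon_n$. At $(\hat f,\hat g)$ this gives

$$\tfrac12L\big(\tfrac{\hat f+\hat g}2\big)+\tfrac12(L^*+A)=G\le L^*+A/5+2\varepsilon_n,$$

and the claim follows. □

For example, if $\mathcal F$ has $N$ elements and $\tau=0$, then (F1) gives $r^*\le C(\log N/n)^{2/3}$.

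**Remark 1.** The upper bounds also apply when only the order of the labels is observed. If $y$ has a continuous distribution function $F$, regard $F(y)$ as the label and train on normalized ranks. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\delta$ this changes $\hat L_n$ uniformly by at most $C\sqrt{\log(2/\delta)/n}$.

## Tight Generalization Bounds

In this section we bound $r^*$ through the integral operator and show that the resulting rates are optimal.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L_Kf=\int K(\cdot,x)f(x)\,dP_{\mathcal X}(x)$, with $L_2$-orthonormal eigenfunctions $\psi_i$. Put $T_\theta=\sum_{i>\theta}\lambda_i$.

**Theorem 3.** *Let $\mathcal F\subset\mathcal H$ satisfy $\|f\|_K\le B$ for all $f\in\mathcal F$, where $B=\infty$ is allowed. Then*

$$r^*\le C\inf_{\theta=0,1,\dots}\left\{\Big(\frac\theta n\Big)^{2/3}+\tau^{1/4}\sqrt{\frac\theta n}+\min\Big(\frac{T_\theta}{\lambda n},\,B\sqrt{\frac{T_\theta}n}\Big)\right\}.$$

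*The last term is read as zero when $T_\theta=0$.*

*Proof.* We use the eigenfunction splitting of Mendelson (2002). Every $h\in\mathcal D_\rho$ satisfies

$$\|h\|_2^2\le2\|h\|_1\le20\sqrt{\rho+\tau},\qquad \|h\|_K\le2\min(\sqrt{\rho/\lambda},B).$$

Almost surely, every $h\in\mathcal H$ equals $\sum_ih_i\psi_i$ on the sample, where $\sum h_i^2=\|h\|_2^2$ and $\sum h_i^2/\lambda_i\le\|h\|_K^2$. Each average $\frac1n\sum_j\sigma_j\psi_i(x_j)$ has second moment $1/n$. Applying Cauchy–Schwarz separately to $i\le\theta$ and $i>\theta$ gives

$$\Psi(\rho)\le(\rho^{1/4}+\tau^{1/4})\sqrt{20\theta/n}+2\min(\sqrt{\rho/\lambda},B)\sqrt{T_\theta/n}.$$

This is at most $\rho/500$ once $\rho$ exceeds the stated bound. □

For a kernel of rank $d$, the choice $\theta=d$ gives (1). Now suppose $\tau=0$ and $\lambda_i\le i^{-\alpha}$ with $\alpha>1$. Balancing the terms shows that, for convex $\mathcal F$ and with probability at least $1-\delta$,

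$$L(f_S)\le\hat L_n(f_S)+C_\alpha\Big(\frac{\lambda^{-1/\alpha}}n\Big)^{\frac{2\alpha}{3\alpha-1}}+C\sqrt{\frac{\log(2/\delta)}n}.\tag{4}$$

### Lower Bounds

Define the minimax excess risk by

$$\mathcal E_n(\mathcal F)=\inf_{\hat f}\sup_P\big(\mathbb EL(\hat f)-\inf_{\mathcal F}L\big).$$

Here $P$ ranges over distributions with $\Pr(y=y')=0$, and the learner may output any real-valued function. We say that $\mathcal F$ *contains a $(d,t)$-cube* if there are points $x_0,\dots,x_d$ and functions $f_\omega\in\mathcal F$, $\omega\in\{\pm1\}^d$, with $f_\omega(x_i)-f_\omega(x_0)=t\omega_i$ for $1\le i\le d$.

**Theorem 4.** *Let $\mathcal F$ contain a $(d,t)$-cube, where $1\le d\le n$ and $0<t\le1/8$. For either loss,*

$$\mathcal E_n(\mathcal F)\ge c\left(\frac t{\sqrt n}+\min\Big\{\Big(\frac{dt}n\Big)^{2/3},\ t\sqrt{\frac dn}\Big\}\right).$$

*For the hinge loss, if ties of probability up to $\tau$ are allowed, the minimax excess risk is also at least $ct\tau^{1/4}\sqrt{d/n}$.*

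*Proof.* We use Assouad's method with parameters $m,\eta>0$ satisfying

$$m\le1/100,\qquad\eta\le1/8,\qquad nm\eta^2\le d/400 .$$

*The distributions.* Under $P_\omega$, the point $x_0$ has mass $1-m$ and a label uniform on $[-t,t]$. Each other $x_i$ has mass $m/d$ and label $\xi V$, where $\xi$ is a sign with mean $\eta\omega_i$. Independently of $\xi$, the variable $V$ is uniform on $[2t,3t]$ with probability $8\eta$, and uniform on $[1/2,1]$ otherwise.

*The risk.* Write $\Delta=y-y'$, $b=f(x)-f(x')$ and $a_i=f(x_i)-f(x_0)$. Then $L(f)-L(0)=-\Lambda(f)+\vartheta U(f)$, where

$$\Lambda(f)=\mathbb E\operatorname{sgn}(\Delta)b,\qquad U(f)=\mathbb E(\operatorname{sgn}(\Delta)b-|\Delta|)_+ ,$$

and $\vartheta$ is 1 for the hinge loss and 2 for the absolute loss.

For $i,j\ge1$, the mean of $\operatorname{sgn}\Delta$ is $\eta\omega_i$ on the pair $(x_i,x_0)$ and $\eta(\omega_i-\omega_j)/2$ on $(x_i,x_j)$. With $\bar\omega=\frac1d\sum_i\omega_i$, this gives

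$$\Lambda(f)=\frac{m\eta}d\sum_ia_ic_i,\qquad c_i=(2-m)\omega_i-m\bar\omega .$$

Note that $|c_i|\le2$ and $|c_i-2\omega_i|\le2m$.

*The learner.* On the pair $(x_i,x_0)$, with probability at least $2\eta$ we have both $\operatorname{sgn}(\Delta)a_i=|a_i|$ and $|\Delta|\le4t$. This pair and its reverse have total mass at least $m/d$. Hence

$$U(f)\ge\frac{2m\eta}d\sum_i(|a_i|-4t)_+ .$$

Let $\tilde a_i$ be $a_i$ clipped to $[-4t,4t]$. Then every $f$ satisfies

$$L(f)-L(0)\ge-\frac{m\eta}d\sum_i\tilde a_ic_i\ge-\frac{2m\eta}d\sum_i\tilde a_i\omega_i-8m^2\eta t .$$

Flipping one $\omega_i$ changes the law of the sample by at most $3nm\eta^2/d$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/16$. For uniform $\omega$, any learner therefore has $\mathbb E\,\tilde a_i\omega_i\le t/4$, and so

$$\mathbb E[L(\hat f)-L(0)]\ge-m\eta t\,(1/2+8m).$$

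*The comparator.* We have $\Lambda(f_\omega)\ge2(1-m)m\eta t$. The average excess risk of any learner is thus at least

$$1.4\,m\eta t-2\max_\omega U(f_\omega).\tag{5}$$

Only pairs $(x_i,x_j)$ with distinct $i,j\ge1$ and $|V-V'|\le2t$ contribute to $U(f_\omega)$, and each contributes at most $2t$. Since $\Pr(|V-V'|\le2t)\le64\eta^2+8t$,

$$U(f_\omega)\le2m^2t\,(64\eta^2+8t).$$

If $mt\le\eta/100$, then (5) is at least $m\eta t/2$.

*The parameters.* For the first term, use only $x_0$ and $x_1$. Then $U(f_\omega)=0$, and we take $m=1/100$ and $\eta=1/(8\sqrt n)$.

For the second term, put $w=d/n$ and $m_0=\min\{1,(w/t^2)^{1/3}\}$. Take $m=m_0/800$ and $\eta=\frac18\sqrt{w/m_0}$. All four constraints hold, and

$$m\eta t=\tfrac1{6400}\min\{t\sqrt w,(wt)^{2/3}\}.$$

For ties, take $V\equiv2t$ instead. The derivation of (5) is unchanged for the hinge loss. Now $U(f_\omega)=0$, and ties have probability at most $m^2$. If $w\le\sqrt\tau$, choose $m=\sqrt\tau/100$ and $\eta=\frac18\sqrt{w/\sqrt\tau}$. Otherwise $t\tau^{1/4}\sqrt w\le tw$, which the second term already covers. □

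Let $\mathcal F_B=\{f\in\mathcal H:\|f\|_K\le B,\ \|f\|_\infty\le1\}$ with $B\ge1$. For a decreasing sequence $\mu$, restrict the supremum in $\mathcal E_n(\mathcal F_B)$ to distributions with $\lambda_i\le\mu_i$ for all $i$. Let $\mathcal E_n(\mu,B)$ be the supremum of this quantity over kernels.

**Theorem 5.** *The following hold for either loss.*

*(a) Let $\mathcal F=\{\langle w,\cdot\rangle:\|w\|_\infty\le1\}$ on the $\ell_1$ unit ball of $\mathbb R^d$, with $d\le n$. Then $\mathcal E_n(\mathcal F)\asymp n^{-1/2}+(d/n)^{2/3}$. For the hinge loss with ties of probability up to $\tau$, the order is (1).*

*(b) If $\mu_i=i^{-\alpha}$, $\alpha>1$ and $B\le n^{\alpha/2}$, then, with constants depending on $\alpha$,*

$$\mathcal E_n(\mu,B)\asymp n^{-1/2}+(B^{2/\alpha}/n)^{\frac{2\alpha}{3\alpha+1}}.$$

*(c) If $\mu_i=1/i!$ and $d_B=\max\{d:d!\le B^2\}\le n$, then $\mathcal E_n(\mu,B)\asymp n^{-1/2}+(d_B/n)^{2/3}$.*

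*Proof.* Put $d=\lfloor(B^6n)^{1/(3\alpha+1)}\rfloor$ in (b) and $d=d_B$ in (c). The upper bounds follow from Theorems 1 and 3 with $\lambda=0$ and $\theta=d$, after integrating the tail bound. Here $T_d\le d^{1-\alpha}/(\alpha-1)$ in (b), and $T_d\le2/B^2$ in (c).

For the lower bound in (a), the origin and the basis vectors carry a $(d,1/8)$-cube.

In (b) and (c), let $K(x_i,x_i)=d/B^2$ for $1\le i\le d$, and let $K$ vanish elsewhere. Then $\mathcal F_B$ contains a $(d,1/8)$-cube. Under the distributions used for the second term of Theorem 4, the $d$ positive eigenvalues equal

$$m/B^2\le(d/n)^{1/3}/B^2\le\mu_d .$$

These distributions are therefore admissible, and they give $c(d/n)^{2/3}$. For the first term use the same kernel with $d=1$, whose eigenvalue is $m/B^2\le\mu_1$. This gives $c/\sqrt n$. □

For $\lambda=0$, the expected generalization gap of $f_S$ is at least its expected excess risk. The first bound of Theorem 1 is therefore tight as well.

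### Bounds for a Fixed Class

The hard kernels above depend on $n$ and $B$. We now treat a given class, such as the ball of a given kernel. Throughout this subsection, $\tau=\lambda=0$.

Let $H(t)$ be the least number such that, on any $n$ points, $\mathcal F$ contains a maximum-norm $t$-net with at most $e^{H(t)}$ elements.

**Lemma 4.** *Let $0<r\le1$ and $\beta\ge1$. Suppose that*

$$\Sigma(r):=\sum_{t=2^{-k}\in[r,1]}\sqrt{t\min(t,\sqrt r)\,H(t)/n}\ \le\ \beta r .$$

*Then $r^*\le C_\beta r$, where $C_\beta$ depends only on $\beta$.*

*Proof.* Fix $\rho\ge r$, write $\Psi=\Psi(\rho)$, and let $\hat s=\sup_{h\in\mathcal D_\rho}\frac1n\sum_i|h(x_i)|$. Symmetrization and contraction give $\mathbb E\hat s\le s:=10\sqrt\rho+2\Psi$.

Given the sample, $\mathcal D_\rho$ contains a maximum-norm $4t$-net with at most $e^{2H(t)}$ elements. Chain through these nets, starting from 0. A link at scale $t$ has maximum norm at most $12t$ and mean absolute value at most $2\hat s$. Its mean square is therefore at most $Ct\min(t,\hat s)$. Massart's lemma and Jensen's inequality give

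$$\Psi\le8r+C\sum_t\sqrt{t\min(t,s)H(t)/n}\le8r+C\beta r^{3/4}\sqrt s ,$$

where the last step uses $s\ge\sqrt r$. Solving for $\Psi$ gives $\Psi\le C\beta^2(r+r^{3/4}\rho^{1/4})$. This is at most $\rho/500$ for $\rho\ge C_\beta r$. □

The fat-shattering dimension $\operatorname{fat}(t)$ is the largest number of points $x_i$, with levels $s_i$, such that every sign vector $\omega$ admits $g_\omega\in\mathcal F$ with $\omega_i(g_\omega(x_i)-s_i)\ge t$ for all $i$. For $t\le1$, Alon et al. (1997) proved

$$H(t)\le C\,(1+\operatorname{fat}(t/8))\log^2(2n/t).\tag{6}$$

**Theorem 6.** *Let $\mathcal F$ be convex and symmetric, and normalized so that $f(x)-f(x')\ge1/8$ for some $f\in\mathcal F$ and $x,x'$. For $0<\varepsilon\le1/8$, put*

$$N(\varepsilon)=\frac1{\varepsilon^2}\Big(1+\sup_{\varepsilon\le t\le1}t\min(t,\sqrt\varepsilon)\operatorname{fat}(t)\Big).$$

*If $n\le N(\varepsilon)$, then $\mathcal E_n(\mathcal F)\ge c\varepsilon$. If $n\ge N(\varepsilon)\log^4n$, then $f_S$ has expected excess risk at most $C\varepsilon$.*

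*Proof.* For the upper bound take $r=8\varepsilon$, and note that $1/\varepsilon\le C\sqrt n$. The sum $\Sigma(r)$ has at most $C\log n$ terms. By (6), each is at most $C\varepsilon\sqrt{N(\varepsilon)/n}\,\log n\le C\varepsilon/\log n$. Lemma 4 and Theorem 1 give the claim.

For the lower bound, $\mathcal F$ contains a $(1,1/8)$-cube, so Theorem 4 settles the case $n\le4/\varepsilon^2$. Otherwise there are $t\in[\varepsilon,1]$ and an integer $1\le d\le\operatorname{fat}(t)-1$ with

$$d\,t\min(t,\sqrt\varepsilon)\ge n\varepsilon^2/2 .$$

We use an observation of Mendelson and Schechtman (2004). On $d+1$ shattered points, the functions $h_\omega=(g_\omega-g_{-\omega})/2\in\mathcal F$ satisfy $\omega_ih_\omega(x_i)\ge t$. The support function of their convex hull thus dominates that of $[-t,t]^{d+1}$, so the hull contains this box. Hence $\mathcal F$ contains a $(\min(d,n),t/8)$-cube, and Theorem 4 gives $\mathcal E_n(\mathcal F)\ge c\varepsilon$. □

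The usual Rademacher analysis gives this formula with $t^2$ in place of $t\min(t,\sqrt\varepsilon)$. Ranking saves a factor $t/\sqrt\varepsilon$ at every scale $t>\sqrt\varepsilon$.

**Theorem 7.** *Let $\mathcal H$ be the Sobolev space of order $\nu$ on $[0,1]^p$. Suppose $\alpha=2\nu/p>1$, $\alpha\ne2$ and $1\le B\le n^{\alpha/2}$. Then, with constants depending on $\mathcal H$,*

$$\mathcal E_n(\mathcal F_B)\asymp n^{-1/2}+(B^{2/\alpha}/n)^{\min\{\frac23,\frac\alpha{\alpha+1}\}} .$$

*Proof.* Put $w=B^{2/\alpha}/n$. Birman and Solomjak (1967) give $H(t)\le C(B/t)^{2/\alpha}$. Summing geometric series,

$$\Sigma(r)\le C\sqrt w\,\max\{r^{1/4},r^{(\alpha-1)/(2\alpha)}\}.$$

So Lemma 4 applies with $r=w^{\min\{2/3,\,\alpha/(\alpha+1)\}}$, and Theorem 1 gives the upper bound.

Conversely, a signed sum of $d$ separated smooth bumps of height $t$ and width $cd^{-1/p}$ has Sobolev norm at most $Ctd^{\alpha/2}$. Thus for each $t_0\le1$, the class $\mathcal F_B$ contains a $(\lfloor(B/t_0)^{2/\alpha}\rfloor,ct_0)$-cube. Theorem 4 with $t_0=1$ gives $c(n^{-1/2}+w^{2/3})$. With $t_0=w^{\alpha/(2\alpha+2)}$ it gives $cw^{\alpha/(\alpha+1)}$. □

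For $\alpha<2$, the capacity term therefore has the least squares exponent $\alpha/(\alpha+1)$, with no noise condition. This range includes the Laplace kernel in every dimension $p\ge2$.

### Comparison with Related Work

We take $\tau=0$ and fix $\delta$.

Under algebraic decay, Liu et al. (2017) state a bound that gives

$$L(f_S)-\hat L_n(f_S)=O\big(\hat L_n(f_S)/k+k\,n^{-\alpha/(\alpha+1)}\big),\qquad k\ge2 .$$

When the training error is of constant order, the best $k$ yields only $n^{-\alpha/(2\alpha+2)}$. Bound (4) has coefficient one on the training error and no such trade-off. Theorems 5 and 7 also show when their exponent $\alpha/(\alpha+1)$ governs the capacity term of the excess risk. It does for rough Sobolev kernels, while eigenvalue decay alone guarantees exactly $2\alpha/(3\alpha+1)$.

With $\kappa=\sup_xK(x,x)$, stability gives $\kappa/(\lambda n)+n^{-1/2}$ up to logarithms (Lei, Ledent, and Kloft 2020). Since $T_0\le\kappa$, Theorem 3 recovers this at $\theta=0$.

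Zhou et al. (2023) obtain the rate $(d\log n/n)^{1/(2-\beta)}$ under a Bernstein condition with exponent $\beta$. Only $\beta=0$ holds for every distribution. In that case the kernel bound of Lei and Shi (2023), proved under an entropy condition, has leading term $(\lambda^{-1/\alpha}/n)^{\alpha/(2\alpha-1)}$. The exponent in (4) is strictly larger for every $\alpha>1$. Our gain cannot come from a universal Bernstein condition, because Theorem 4 forces the term $n^{-1/2}$ already at $d=1$.

Carmon, Livni, and Yehudayoff (2024) also separate a dimension term from a $1/\varepsilon^2$ term, for convex Lipschitz problems on the Euclidean ball. For other norms their bound retains the Rademacher complexity of linear functions. On the class in Theorem 5(a) this gives $d/\varepsilon^2$.

## Conclusion

We determined the distribution-free rates of ranking with the pairwise hinge and absolute losses. Without ties, capacity enters with the exponent $2/3$, and the unavoidable $n^{-1/2}$ term has an absolute constant. The standard ranking algorithm attains these rates on convex classes.

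The results concern bounded scores and losses whose kink lies at the label difference. They make no claim about the excess risk for the 0-1 loss or the unit-margin hinge loss. The logarithmic gap in Theorem 6 and the exact rate at $\alpha=2$ in Theorem 7 remain open.
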